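# Nussbaum–Szkoła Distributions under Quantum Channels and the Less Noisy Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nussbaum–Szkoła distributions turn two quantum states into two classical distributions with the same Petz $f$-divergences. However, they do not turn a quantum channel into a classical one. We ask what a finite-dimensional quantum channel can do to them. For symmetric pairs of distributions, i.e. binary-input symmetric channels, we show that the possible transitions are exactly those of the less noisy order of Körner and Marton. The proof converts one pair of fermionic Gaussian states into another, and its exponential dimension is necessary in the worst case. Between generic pairs, only classical degradations are possible. Nonetheless, if the states may be chosen anew between steps, finitely many steps realize every less noisy relation up to arbitrarily small noise. As applications, we determine the largest Petz contraction coefficient of every symmetric convex $f$ that vanishes only at unity, and the finite sequences of symmetric pairs that a mixing quantum Markov chain can pass through.

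## I. Introduction

A useful way to study two quantum states is to replace them with two classical distributions. The construction of Nussbaum and Szkoła (NS) [1] does this while preserving every Petz $f$-divergence [2]–[4]. Classical inequalities between the $f$-divergences of a single pair therefore transfer to quantum states [5], [6].

Data processing compares two pairs, one before a channel and one after, and here the transfer is less clear. The NS distributions are built from eigenvectors, which a channel can change drastically. George, Zheng, and Bansal meet this difficulty in [6, Section VI-B]. They bound Petz $f$-divergences by the Petz $\chi^2$-divergence, with coefficients that depend on the likelihood ratios of the NS distributions. They then observe that a statement about data processing would require control of these coefficients at the output of the channel.

This suggests two questions:

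1. Which pairs of distributions can be the NS distributions of two states before and after a quantum channel?
2. Which inequalities between the input and the output follow from this?

Classical channels can only degrade a pair. We find that quantum channels can do more, and that the extra freedom is described by the *less noisy* order, which was introduced for classical broadcast channels [7].

*Summary of Results:*

1. In Section III we assign two quantum states to each symmetric pair, with that pair as their NS distributions. One symmetric pair is less noisy than another if and only if a quantum channel converts the corresponding states (Theorem 11). For a mixture of $n$ binary symmetric channels the states have dimension $2^n$. Some such transitions need input dimension at least $2^{n-1}$, whichever states are used (Theorem 13).
2. In Section IV we drop symmetry. Generic NS distributions force the states to commute, so a single transition between generic pairs is a degradation (Proposition 16). Finite sequences of transitions, however, generate the less noisy order on all pairs up to arbitrarily small noise (Theorem 19). This characterizes the lower semicontinuous functions of the NS distributions that satisfy quantum data processing (Corollary 20).
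3. In Section V we show that, for symmetric convex generators, one Petz divergence at the output is always bounded by another at the input exactly when an operator convex function lies between the generators (Theorem 21). This gives the worst factor by which data processing fails (Corollary 22). We also describe the finite symmetric trajectories of mixing quantum Markov chains (Corollary 24).

We do not characterize single transitions outside the symmetric and generic cases, and we do not determine the worst factor for non-symmetric generators.

### A. Relation to Previous Work

1. *NS Distributions:* Their uses in hypothesis testing and in divergence inequalities are surveyed in [5]. In [6] they give bounds on asymptotic contraction rates, a subject continued in [8]. We are not aware of earlier work that asks which transitions between them are possible.

2. *The Less Noisy Order:* Makur and Polyanskiy characterized this order by the $\chi^2$-divergence [9], and Makur and Zheng by any non-linear operator convex $f$-divergence [10]. Together with Petz's monotonicity theorem [2], these results readily give the necessary condition in Proposition 5. Our contribution is the converse. The order is strictly weaker than degradation [7], and Buscemi obtained an equivalence with degradation by modifying its definition [11]. We keep the definition and let the degrading channel be quantum. For symmetric channels, Hirche and Shaya identified the extremal channels of a given contraction coefficient [12], and Gu gave a sufficient condition in terms of stochastic dominance [13].

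3. *Conversion of Pairs of States:* Divergences decide convertibility for classical pairs [14], and trace norms do so for qubit pairs [15]. For general pairs, Galke, van Luijk, and Wilming showed that the Petz divergences do not even decide interconvertibility [16]. Theorem 11 gives a family of non-commuting pairs of unbounded dimension on which they are a complete set of monotones.

4. *Methods:* Our main external tool is Ameur's interpolation theorem for Hilbert couples [17], [18]. We combine it with the standard theory of fermionic Gaussian states and channels [19], [20]. Proposition 5 is a form of the Schwarz inequality argument of Lesniewski and Ruskai [21]. When its two generators are equal and smooth, Theorem 21 is essentially a consequence of Petz's classification of monotone metrics [21], [22].

## II. Notation and Background

All alphabets are finite, all Hilbert spaces are finite-dimensional, and quantum channels are completely positive and trace-preserving. A *pair* consists of two probability distributions $\mathbf p,\mathbf q$ on one alphabet. Equivalently, it is a classical channel with binary input. For $a,b\ge0$ define the measure

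$$[a:b]:=\frac{a+b}{2}\,\delta_{(a-b)/(a+b)},\qquad [0:0]:=0,$$

and note that $[sa:sb]=s[a:b]$ for $s\ge0$. Following Blackwell [14], we identify a pair with

$$W=\sum_x\,[p(x):q(x)].$$

This only forgets the labels and merges symbols of equal likelihood ratio, and a classical channel can undo both operations. Pairs thus become the finitely supported probability measures on $[-1,1]$ with mean zero. We call a point $\theta$ of the support a *bias*. Its likelihood ratio is $t=(1+\theta)/(1-\theta)$.

A pair is *interior* if it has no mass at $\pm1$. We write $\check W$ for the pair $(\mathbf q,\mathbf p)$ and call $W$ *symmetric* if $\check W=W$. The binary symmetric channel of bias $\theta$ is $B_\theta:=(\delta_\theta+\delta_{-\theta})/2$. Every symmetric pair has the form

$$W=\sum_{k=1}^n w_kB_{\theta_k},\qquad w_k>0,\quad 0\le\theta_1<\dots<\theta_n\le1, \tag{1}$$

and we say that it has $n$ components. A *degradation* of a pair is its image under a classical channel.

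For convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, we write $D_f(W)=\sum_xq(x)f(p(x)/q(x))$, with the usual limits at zero entries.

**Definition 1.** Let $P,Q\ge0$ have orthonormal eigenbases $\{e_x\},\{f_y\}$ and eigenvalues $\lambda_x,\mu_y$. Their NS distributions are

$$\mathrm{NS}(P,Q):=\sum_{x,y}|\langle e_x|f_y\rangle|^2\,[\lambda_x:\mu_y].$$

Two states with $\mathrm{NS}(\rho,\sigma)=W$ form a *lift* of $W$.

In terms of spectral projections, $\mathrm{NS}(P,Q)=\sum_{\lambda,\mu}\mathrm{Tr}[P_\lambda Q_\mu]\,[\lambda:\mu]$, so the choice of bases is irrelevant. The measure is additive under direct sums, and it is unchanged if both arguments are tensored with the same state. The Petz $f$-divergence is $\overline D_f(\rho\Vert\sigma)=D_f(\mathrm{NS}(\rho,\sigma))$. It cannot increase under a quantum channel when $f$ is operator convex [2]–[4].

**Definition 2.** For finitely supported positive measures $W,V$ on $[-1,1]$, we write $W\rightsquigarrow V$ if there are $P,Q\ge0$ and a quantum channel $\mathcal E$ with

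$$\mathrm{NS}(P,Q)=W,\qquad \mathrm{NS}(\mathcal E(P),\mathcal E(Q))=V.$$

We write $W\rightsquigarrow^*V$ if a finite sequence of such transitions leads from $W$ to $V$.

If $W$ is a pair, then $P,Q$ are states and $V$ is a pair. Diagonal operators show that every degradation is a transition. By scaling and by adjoining a diagonal block,

$$W\rightsquigarrow V\quad\Longrightarrow\quad sW+G\rightsquigarrow sV+G \tag{2}$$

for every $s\ge0$ and every finitely supported positive measure $G$.

A binary-input channel $W$ with output $Y$ is *less noisy* than a binary-input channel $V$ with output $Z$, written $W\succeq V$, if $I(U;Y)\ge I(U;Z)$ for every joint distribution of an auxiliary variable $U$ and the input [7]. We test this with the function

$$m_W(u):=\int\frac{dW(\theta)}{1+u\theta}=1+u^2\int\frac{\theta^2\,dW(\theta)}{1+u\theta}=1+u^2D_{f_u}(W),\qquad |u|<1, \tag{3}$$

where

$$f_u(t):=\frac{(t-1)^2}{2\big((1+u)t+1-u\big)}.$$

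The function $f_u$ is operator convex for all $u\in[-1,1]$. Indeed, it is either quadratic or the sum of an affine function and a positive multiple of $1/(t+s)$ with $s\ge0$.

**Fact 3.** $W\succeq V$ if and only if $m_W(u)\ge m_V(u)$ for all $u\in(-1,1)$.

This is the binary case of [9, Theorem 1], which says that $W\succeq V$ exactly when any two input distributions have at least as large a $\chi^2$-divergence after $W$ as after $V$. For the inputs $(\frac{1+v}2,\frac{1-v}2)$ and $(\frac{1+u}2,\frac{1-u}2)$, the divergence after $W$ is $(v-u)^2\int\theta^2(1+u\theta)^{-1}dW$. The cases $u=0,\pm1$ follow by taking limits.

We prove the necessary condition directly, since we will later need its equality case. Define

$$F_u(X;\rho,\sigma):=\mathrm{Re}\,\mathrm{Tr}[(\rho+\sigma)X]-\tfrac{1+u}{2}\mathrm{Tr}[\rho XX^*]-\tfrac{1-u}{2}\mathrm{Tr}[\sigma X^*X].$$

**Lemma 4.** Let $(\rho,\sigma)$ be a lift of $W$, with spectral projections $P_\lambda,Q_\mu$, and let $|u|<1$. Then $m_W(u)=\max_XF_u(X;\rho,\sigma)$. If both states have full rank, the unique maximizer is

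$$X_u=\sum_{\lambda,\mu}\Big(1+u\,\frac{\lambda-\mu}{\lambda+\mu}\Big)^{-1}P_\lambda Q_\mu. \tag{4}$$

*Proof.* Put $X_{xy}=\langle e_x|X|f_y\rangle$, $o_{xy}=\langle e_x|f_y\rangle$, and $\theta_{xy}=(\lambda_x-\mu_y)/(\lambda_x+\mu_y)$. Omitting the terms with $\lambda_x=\mu_y=0$, we have

$$F_u(X;\rho,\sigma)=\sum_{x,y}\frac{\lambda_x+\mu_y}{2}\Big(2\,\mathrm{Re}(X_{xy}\overline{o_{xy}})-(1+u\theta_{xy})|X_{xy}|^2\Big).$$

Each term is uniquely maximized at $X_{xy}=o_{xy}/(1+u\theta_{xy})$. ∎

**Proposition 5.** If $W,V$ are pairs and $W\rightsquigarrow V$, then $W\succeq V$.

*Proof.* The adjoint $\mathcal E^*$ satisfies the Schwarz inequalities

$$\mathcal E^*(X)\mathcal E^*(X)^*\le\mathcal E^*(XX^*),\qquad \mathcal E^*(X)^*\mathcal E^*(X)\le\mathcal E^*(X^*X). \tag{5}$$

Hence $F_u(X;\mathcal E(\rho),\mathcal E(\sigma))\le F_u(\mathcal E^*(X);\rho,\sigma)$. Now apply Lemma 4 and Fact 3. ∎

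## III. Transitions between Symmetric Pairs

In this section we prove the converse of Proposition 5 for symmetric pairs. We first turn the scalar inequalities of Fact 3 into a matrix, and then turn that matrix into a quantum channel.

### A. Background and Some Lemmata

We use Ameur's theorem only in finite dimensions.

**Lemma 6** ([17], [18, Theorem 2.1]). Let each of two finite-dimensional complex vector spaces carry two inner product norms $\|\cdot\|_0,\|\cdot\|_1$. On each space define

$$\mathsf K(t,\mathbf x):=\inf_{\mathbf x=\mathbf x_0+\mathbf x_1}\|\mathbf x_0\|_0^2+t\|\mathbf x_1\|_1^2.$$

Suppose $\mathbf a$ in the first space and $\mathbf b$ in the second satisfy $\mathsf K(t,\mathbf b)\le\mathsf K(t,\mathbf a)$ for all $t>0$. Then some linear map $T$ with $T\mathbf a=\mathbf b$ is a contraction for both norms.

**Corollary 7.** Let $H,H'$ be Hermitian matrices of norm at most one, and let $\mathbf a,\mathbf b$ be unit vectors such that

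$$\mathbf b^*(I+uH')^{-1}\mathbf b\le\mathbf a^*(I+uH)^{-1}\mathbf a\qquad\forall\,u\in(-1,1).$$

Then there is a matrix $T$ with $T^*\mathbf b=\mathbf a$ and $T(I\pm H)T^*\le I\pm H'$ for both signs.

*Proof.* Fix $r\in(0,1)$. Take $\|\mathbf x\|_0^2=\mathbf x^*(I+rH)^{-1}\mathbf x$ and $\|\mathbf x\|_1^2=\mathbf x^*(I-rH)^{-1}\mathbf x$, and likewise for $H'$. Minimizing the quadratic form gives

$$\mathsf K(t,\mathbf x)=\mathbf x^*\big(I+rH+t^{-1}(I-rH)\big)^{-1}\mathbf x=\frac{t}{1+t}\,\mathbf x^*\Big(I+r\,\frac{t-1}{t+1}H\Big)^{-1}\mathbf x.$$

Lemma 6 therefore gives $T_r$ with $T_r\mathbf a=\mathbf b$ and $\|(I\pm rH')^{-1/2}T_r(I\pm rH)^{1/2}\|\le1$. The latter means $T_r(I\pm rH)T_r^*\le I\pm rH'$, and adding the two signs shows $\|T_r\|\le1$. Let $T$ be a limit point as $r\uparrow1$. Since $\|T^*\mathbf b\|\le1$ and $\mathbf a^*T^*\mathbf b=1$, we have $T^*\mathbf b=\mathbf a$. ∎

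Let $\mathsf X,\mathsf Y,\mathsf Z$ be the Pauli matrices. On $n$ qubits, define

$$\gamma_{2k-1}=\mathsf Z^{\otimes(k-1)}\otimes\mathsf X\otimes I,\qquad \gamma_{2k}=\mathsf Z^{\otimes(k-1)}\otimes\mathsf Y\otimes I.$$

For $\mathbf a\in\mathbb R^{2n}$ put $\gamma(\mathbf a)=\sum_ja_j\gamma_j$. These operators are Hermitian and satisfy $\gamma(\mathbf a)^2=\|\mathbf a\|^2I$.

**Fact 8** (See [19], [20]).

1. (*Gaussian states*) Let $\Gamma$ be a real antisymmetric $2n\times2n$ matrix with $-I\le i\Gamma\le I$. There is a unique state $\omega_\Gamma$ whose moments $\mathrm{Tr}[\omega_\Gamma\gamma(\mathbf a_1)\cdots\gamma(\mathbf a_l)]$ vanish for odd $l$ and, for even $l$, equal the Pfaffian with entries $\mathbf a_j^T(I+i\Gamma)\mathbf a_k$, $j<k$.
2. (*Products*) We have $\omega_{\Gamma\oplus\Lambda}=\omega_\Gamma\otimes\omega_\Lambda$. The matrix $\left(\begin{smallmatrix}0&\theta\\-\theta&0\end{smallmatrix}\right)$ gives the state $(I+\theta\mathsf Z)/2$.
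3. (*Isometries*) Every linear isometry $O:\mathbb R^{2m}\to\mathbb R^{2n}$ induces a unital $*$-homomorphism $\pi_O$ from the operators on $m$ qubits to those on $n$ qubits, with $\pi_O(\gamma(\mathbf b))=\gamma(O\mathbf b)$.

### B. The Less Noisy Order from Fermionic Lifts

**Definition 9.** For a symmetric pair $W$ as in (1), put

$$\Gamma_W:=\bigoplus_{k=1}^n\begin{pmatrix}0&\theta_k\\-\theta_k&0\end{pmatrix},\qquad \mathbf c_W:=\bigoplus_{k=1}^n\begin{pmatrix}\sqrt{w_k}\\0\end{pmatrix},\qquad U_W:=\gamma(\mathbf c_W).$$

The *fermionic lift* of $W$ consists of the states

$$\rho_W:=\omega_{\Gamma_W}=\bigotimes_{k=1}^n\frac{I+\theta_k\mathsf Z}{2},\qquad \sigma_W:=U_W\rho_WU_W.$$

Thus $\sigma_W$ arises from $n$ independent biased bits by flipping one of them, chosen in superposition. The flips anticommute, which makes their superposition $U_W$ unitary.

**Proposition 10.** $\mathrm{NS}(\rho_W,\sigma_W)=W$.

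*Proof.* For $x\in\{0,1\}^n$, the vectors $|x\rangle$ and $U_W|x\rangle$ are eigenvectors of $\rho_W$ and $\sigma_W$ respectively, with eigenvalue $\lambda_x=\prod_k\frac{1+(-1)^{x_k}\theta_k}{2}$. The overlap $|\langle x|U_W|y\rangle|^2$ equals $w_k$ if $x$ and $y$ differ exactly in bit $k$, and it vanishes unless they differ in exactly one bit. Summing over the other bits gives

$$\mathrm{NS}(\rho_W,\sigma_W)=\sum_kw_k\Big(\big[\tfrac{1+\theta_k}2:\tfrac{1-\theta_k}2\big]+\big[\tfrac{1-\theta_k}2:\tfrac{1+\theta_k}2\big]\Big)=\sum_kw_kB_{\theta_k}.$$

∎

**Theorem 11.** For symmetric pairs $W$ and $V$, the following are equivalent.

1. $W\succeq V$.
2. Some quantum channel $\mathcal E$ satisfies $\mathcal E(\rho_W)=\rho_V$ and $\mathcal E(\sigma_W)=\sigma_V$.
3. $W\rightsquigarrow V$.
4. $\overline D_f(\rho_V\Vert\sigma_V)\le\overline D_f(\rho_W\Vert\sigma_W)$ for every operator convex $f$ with $f(1)=0$.

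*Proof.* Item 2 implies Item 3 by Proposition 10, and it implies Item 4 by data processing. Item 3 implies Item 1 by Proposition 5. Item 4 implies Item 1 by (3) and Fact 3. It remains to construct the channel when $W\succeq V$. Let $W$ and $V$ have $n$ and $m$ components.

Inverting the $2\times2$ blocks gives

$$\mathbf c_W^T(I+iu\Gamma_W)^{-1}\mathbf c_W=\sum_k\frac{w_k}{1-u^2\theta_k^2}=m_W(u), \tag{6}$$

and likewise for $V$. Corollary 7, applied to $i\Gamma_W$ and $i\Gamma_V$, yields a $2m\times2n$ matrix $T$ with

$$T^*\mathbf c_V=\mathbf c_W,\qquad T(I\pm i\Gamma_W)T^*\le I\pm i\Gamma_V. \tag{7}$$

The solutions of (7) form a convex set. This set is closed under entrywise conjugation, which exchanges the two signs. Replacing $T$ by its real part, we may assume $T$ is real.

We next dilate $T$. Put $R=(I-TT^T)^{1/2}$ and $\Delta=\Gamma_V-T\Gamma_WT^T$. The inequalities in (7) say that $-R^2\le i\Delta\le R^2$. In particular, $\Delta$ vanishes on $\ker R$. With $R^+$ the pseudoinverse, the real antisymmetric matrix $\Lambda=R^+\Delta R^+$ therefore satisfies $-I\le i\Lambda\le I$ and $R\Lambda R=\Delta$. Define

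$$O=\begin{pmatrix}T^T\\R\end{pmatrix}:\mathbb R^{2m}\to\mathbb R^{2n}\oplus\mathbb R^{2m}.$$

Then

$$O^TO=I,\qquad O^T(\Gamma_W\oplus\Lambda)O=\Gamma_V,\qquad O\mathbf c_V=\mathbf c_W\oplus0, \tag{8}$$

where the last identity holds because $T^T\mathbf c_V=\mathbf c_W$ already has norm one.

Define $\mathcal E$ by

$$\mathrm{Tr}[\mathcal E(\tau)X]=\mathrm{Tr}[(\tau\otimes\omega_\Lambda)\,\pi_O(X)].$$

This is a quantum channel, since it appends a state and then applies the adjoint of a unital $*$-homomorphism. We have $\rho_W\otimes\omega_\Lambda=\omega_{\Gamma_W\oplus\Lambda}$. By the first two identities in (8), $\mathcal E(\rho_W)$ has the moments of $\omega_{\Gamma_V}$, so it equals $\rho_V$. The third identity gives $\pi_O(U_V)=U_W\otimes I$. Hence, for every $X$,

$$\mathrm{Tr}[\mathcal E(\sigma_W)X]=\mathrm{Tr}[(\rho_W\otimes\omega_\Lambda)\,\pi_O(U_VXU_V)]=\mathrm{Tr}[\rho_VU_VXU_V]=\mathrm{Tr}[\sigma_VX].$$

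∎

A degradation never widens the range of the likelihood ratios. A quantum channel can create any ratios at all, provided they carry little mass.

**Corollary 12.** Let $W\ne\delta_0$ be any pair and let $G$ be a finitely supported positive measure on $(-1,1)$. For every sufficiently small $s>0$, there is a positive measure $L$ with $W\rightsquigarrow sG+L$.

*Proof.* Map the symbol of bias $\theta$ to $\pm$ with probability $(1\pm\theta)/2$. This degrades $W$ to $B_\beta$, where $\beta=\int\theta^2dW>0$. Let $V$ be $s(G+\check G)$ completed to a probability measure by a mass at $0$. For small $s$ and all $|u|<1$,

$$m_V(u)-1\le2su^2\int\frac{\theta^2\,dG}{1-\theta^2}\le u^2\beta^2\le m_{B_\beta}(u)-1.$$

Thus $B_\beta\succeq V$. The fermionic lift of $B_\beta$ is diagonal, so the channel of Theorem 11 can be composed with the degradation. ∎

The coefficient $\kappa_f^\uparrow$ of [6] is the maximum of $f''$ over the range of the likelihood ratios. By Corollary 12, no bound on it at the output that uses only the (non-trivial) NS distributions at the input can improve on $\sup f''$.

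### C. The Dimension of a Transition

A symmetric pair with $n$ components has a commuting lift of dimension at most $2n$, whereas its fermionic lift has dimension $2^n$. In the worst case the latter is optimal up to a factor of two.

**Theorem 13.** For every $n\ge1$ there are symmetric pairs $W\succeq V$, each with $n$ components, such that any states and channel realizing $W\rightsquigarrow V$ have input dimension at least $2^{n-1}$.

The proof, given in the Appendix, recovers anticommuting operators from an arbitrary realization.

## IV. Extending Results to General Pairs

We now drop symmetry. We first show that the converse of Proposition 5 fails for a single transition, and then recover it approximately for sequences of transitions.

### A. Single Transitions between Generic Pairs

**Lemma 14.** Let $(\rho,\sigma)$ be a lift of an interior pair whose set of likelihood ratios is $\mathcal R$. Then $\rho$ and $\sigma$ have the same support. Restrict to this support and put $E_t:=\sum_{\lambda/\mu=t}P_\lambda Q_\mu$ for $t\in\mathcal R$. Then $\sum_tE_t=I$ and $\rho E_t=tE_t\sigma$, and for every $r>0$,

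$$\sum_{t'/t=r}E_t^*E_{t'}=\sum_{t'/t=r}E_tE_{t'}^*=\delta_{r,1}I. \tag{9}$$

*Proof.* We have $\mathrm{Tr}[P_\lambda Q_\mu]=\|P_\lambda Q_\mu\|_2^2$. Hence $P_\lambda Q_\mu=0$ unless $\lambda=\mu=0$ or $\lambda/\mu\in\mathcal R$. This proves the equality of the supports and $\sum_tE_t=I$. The identity $\rho E_t=tE_t\sigma$ holds term by term. Finally, $\rho^{is}\sigma^{-is}=\sum_tt^{is}E_t$ is unitary for all real $s$. The functions $s\mapsto r^{is}$ are linearly independent, so (9) follows. ∎

**Definition 15.** A pair is *generic* if it is interior and the quotients $t'/t$, taken over ordered pairs of distinct likelihood ratios, are all different.

Every interior pair on two symbols is generic, as is almost every pair on any fixed alphabet.

**Proposition 16.** The two states in any lift of a generic pair commute. Consequently, if $W$ and $V$ are generic, then $W\rightsquigarrow V$ if and only if $V$ is a degradation of $W$.

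*Proof.* By (9), $E_t^*E_{t'}=0$ for $t\ne t'$. Thus $E_t^*=E_t^*\sum_{t'}E_{t'}=E_t^*E_t$ is Hermitian. It follows that $\rho\sigma^{-1}=\sum_ttE_t$ is Hermitian, so $\rho$ and $\sigma$ commute.

If both the inputs and the outputs commute, choose joint eigenbases $\{|x\rangle\}$ and $\{|y\rangle\}$. The stochastic matrix $\langle y|\mathcal E(|x\rangle\langle x|)|y\rangle$ then degrades $W$ to $V$. ∎

**Example 17.** Let $W=B_{1/2}$, and let $V$ consist of $(\frac25,\frac35)$ and $(\frac1{10},\frac9{10})$. For $|u|<1$ and $r=\frac{1+u}2\cdot\frac25+\frac{1-u}2\cdot\frac1{10}$,

$$D_{f_u}(V)=\frac{(3/10)^2}{4r(1-r)}\le\frac14\le\frac{1}{4-u^2}=D_{f_u}(W).$$

So $W\succeq V$. The largest likelihood ratio is $3$ for $W$ and $4$ for $V$, so $V$ is not a degradation of $W$. Both pairs are generic, and hence $W\rightsquigarrow V$ fails.

### B. Sequences of Transitions

In a sequence of transitions, the output of one step may be replaced by any other lift of the same pair. This is not a physical operation, but no function of the NS distributions can detect it. The next lemma gives the step that we will repeat. Its measure $C$ acts as a catalyst, since it is returned unchanged. All measures in this subsection are finitely supported.

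**Lemma 18.** Let $W\succeq V$ be interior pairs and let $c>0$. There is a positive measure $J$ on $(-1,1)$ with the following property. For every $\kappa\in(0,1]$, there are positive measures $C,L$ on $(-1,1)$ such that

$$W+c\check W+\kappa J+C\ \rightsquigarrow\ V+L+C.$$

*Proof.* Represent $W$ by distributions $\mathbf p,\mathbf q>0$ on $\{1,\dots,d\}$, with biases $\theta_i$ and likelihood ratios $t_i$. Put $H=\mathrm{diag}(\theta_i)$, $A=\mathrm{diag}(t_i)$, $a_i=\sqrt{(p_i+q_i)/2}$, and $k_i=\sqrt{q_i}$. Then

$$\mathbf a^*(I+uH)^{-1}\mathbf a=m_W(u),\qquad A=(I+H)(I-H)^{-1},\qquad \mathbf k=(I-H)^{1/2}\mathbf a.$$

Also $\mathbf k^*A\mathbf k=1$, so $\mathrm{Tr}A\ge1$. Primes denote the corresponding objects for $V$. Take $T$ from Corollary 7 and set $S=(I-H')^{-1/2}T(I-H)^{1/2}$. We obtain

$$SS^*\le I,\qquad SAS^*\le A',\qquad S^*\mathbf k'=\mathbf k,\qquad S\mathbf k=\mathbf k', \tag{10}$$

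where the last identity follows from the first and third because $\mathbf k,\mathbf k'$ are unit vectors.

Let $\tau=\kappa/(1+\kappa)\le1/2$. On $\mathbb C^d\oplus\mathbb C$, with the last coordinate labelled $0$, define

$$\mathbf v=\sqrt\tau\,\mathbf k\oplus\sqrt{1-\tau},\qquad U=I-2\mathbf v\mathbf v^*,\qquad P=A\oplus c,\qquad Q=U(cA\oplus1)U.$$

The squared entries of the unitary $U$ are

$$U_{i0}^2=U_{0i}^2=4\tau(1-\tau)q_i,\qquad U_{00}^2=(1-2\tau)^2,\qquad U_{ij}^2=\delta_{ij}(1-4\tau q_i)+4\tau^2q_iq_j.$$

Put $J=\sum_{i,j}q_iq_j[t_i:ct_j]$, which does not depend on $\kappa$. Definition 1 gives

$$\mathrm{NS}(P,Q)=4\tau(1-\tau)\big(W+c\check W+\kappa J\big)+(1-2\tau)^2[c:1]+(\mathrm{Tr}A-4\tau)[1:c]. \tag{11}$$

The same formula holds for $V$ with primes.

We now construct the channel. By (10), the contraction $K=S\oplus1$ satisfies $K\mathbf v=\mathbf v'$ and $K^*\mathbf v'=\mathbf v$, so $KU=U'K$. The operator $\Sigma=(A'-SAS^*)\oplus0$ is positive semidefinite, and $\mathbf v'^*\Sigma\mathbf v'=\tau(1-1)=0$. Hence $\Sigma\mathbf v'=0$ and $U'\Sigma U'=\Sigma$. It follows that

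$$KPK^*=P'-\Sigma,\qquad KQK^*=Q'-c\Sigma.$$

To balance the traces, we add one dimension on each side:

$$\widetilde P=P\oplus\mathrm{Tr}A',\quad \widetilde Q=Q\oplus c\,\mathrm{Tr}A',\qquad \widetilde P'=P'\oplus\mathrm{Tr}A,\quad \widetilde Q'=Q'\oplus c\,\mathrm{Tr}A.$$

Then $\mathrm{Tr}\widetilde P=\mathrm{Tr}\widetilde P'$ and $\mathrm{Tr}\widetilde Q=\mathrm{Tr}\widetilde Q'$. With $\widetilde K=K\oplus0$ and $\widetilde\Sigma=\Sigma\oplus\mathrm{Tr}A$, we have $\widetilde K\widetilde P\widetilde K^*=\widetilde P'-\widetilde\Sigma$ and $\widetilde K\widetilde Q\widetilde K^*=\widetilde Q'-c\widetilde\Sigma$. The channel

$$X\mapsto\widetilde KX\widetilde K^*+\mathrm{Tr}\big[(I-\widetilde K^*\widetilde K)X\big]\,\frac{\widetilde\Sigma}{\mathrm{Tr}\widetilde\Sigma}$$

therefore maps $(\widetilde P,\widetilde Q)$ to $(\widetilde P',\widetilde Q')$. By (11), dividing this transition by $4\tau(1-\tau)$ proves the claim with $L=c\check V+\kappa J'$ and

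$$C=\frac{(1-2\tau)^2[c:1]+(\mathrm{Tr}A+\mathrm{Tr}A'-4\tau)[1:c]}{4\tau(1-\tau)}\ \ge0.$$

∎

For a pair $V=(\mathbf p,\mathbf q)$ and $\varepsilon\in(0,1)$, let $V^\varepsilon$ be the degradation that, with probability $\varepsilon$, replaces the symbol by a fresh sample from $(\mathbf p+\mathbf q)/2$. This multiplies every bias by $1-\varepsilon$. Thus $V^\varepsilon$ is interior and

$$m_{V^\varepsilon}(u)=m_V((1-\varepsilon)u). \tag{12}$$

**Theorem 19.** For arbitrary pairs $W$ and $V$, we have $W\succeq V$ if and only if $W\rightsquigarrow^*V^\varepsilon$ for every $\varepsilon\in(0,1)$.

*Proof.* If all these sequences exist, Proposition 5 and (12) give $m_W(u)\ge m_V((1-\varepsilon)u)$. Letting $\varepsilon\downarrow0$ shows $W\succeq V$.

Conversely, let $W\succeq V$. If $W=\delta_0$, then $V=\delta_0$ by (3), so assume $W\ne\delta_0$. Suppose first that both pairs are interior. We use an $\varepsilon$-fraction of $W$ to produce the extra terms of Lemma 18. By Corollary 12 and (2), we can make the following choices in order, with $L_1,L_2,L_3$ positive measures.

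1. Choose $c>0$ so small that $\frac\varepsilon3W\rightsquigarrow(1-\varepsilon)c\check W+L_1$. This fixes $J$.
2. Choose $\kappa\in(0,1]$ so small that $\frac\varepsilon3W\rightsquigarrow(1-\varepsilon)\kappa J+L_2$. This fixes $C$ and $L$.
3. Choose $N\in\mathbb N$ so large that $\frac\varepsilon3W\rightsquigarrow(1-\varepsilon)C/N+L_3$.

Write $G=W+c\check W+\kappa J$. By (2), these three transitions give

$$W\rightsquigarrow^*(1-\varepsilon)(G+C/N)+L_1+L_2+L_3.$$

Lemma 18, scaled by $1/N$, converts $G/N$ into $(V+L)/N$ and returns the catalyst $C/N$. After $N$ such steps we obtain

$$W\rightsquigarrow^*(1-\varepsilon)V+L_4$$

for some positive measure $L_4$. The right-hand side is a pair, so the symbols of $L_4$ have total probability $\varepsilon$ under both distributions. Replacing each of them by a fresh sample from the average of the two distributions of $V$ is a degradation to $V^\varepsilon$.

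For general pairs, $W\rightsquigarrow W^\varepsilon$, and $W^\varepsilon\succeq V^\varepsilon$ by (12). The interior case gives $W\rightsquigarrow^*(V^\varepsilon)^\varepsilon=V^{2\varepsilon-\varepsilon^2}$, and $2\varepsilon-\varepsilon^2$ takes every value in $(0,1)$. ∎

The following consequence does not assume that the function is convex or is a sum over symbols.

**Corollary 20.** Let $\Phi$ be a function from pairs to $(-\infty,+\infty]$ such that $\Phi(V)\le\liminf_{\varepsilon\downarrow0}\Phi(V^\varepsilon)$ for every $V$. Then $\Phi(\mathrm{NS}(\rho,\sigma))$ is non-increasing under all quantum channels if and only if $W\succeq V$ implies $\Phi(W)\ge\Phi(V)$.

*Proof.* Sufficiency is Proposition 5. For necessity, let $W\succeq V$. Theorem 19 gives $\Phi(W)\ge\Phi(V^\varepsilon)$, and we let $\varepsilon\downarrow0$. ∎

## V. Contraction Coefficients and Markov Chains

We now apply Theorem 11 to two objects studied in [6]: Petz contraction coefficients and time-homogeneous quantum Markov chains.

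### A. Data Processing without Operator Convexity

We call $f:(0,\infty)\to\mathbb R$ a *symmetric generator* if it is convex, $f(1)=0$, and $f(t)=tf(1/t)$. One way to bound a Petz divergence at the output of a channel is to compare it with a monotone one, as [6] does with the $\chi^2$-divergence. For symmetric generators, we show that this method is complete once all operator convex functions are allowed.

**Theorem 21.** For symmetric generators $f$ and $h$, the following are equivalent.

1. $\overline D_f(\mathcal E(\rho)\Vert\mathcal E(\sigma))\le\overline D_h(\rho\Vert\sigma)$ for all states and quantum channels, in all finite dimensions.
2. There is an operator convex $g$ with $f\le g\le h$ on $(0,\infty)$.

*Proof.* Item 2 implies Item 1 by data processing for $g$. Assume Item 1. For $x\in(0,1)$, put $\phi_f(x)=D_f(B_{\sqrt x})/x\ge0$. By symmetry of $f$,

$$f(t)=\frac{t+1}{2}\,\theta^2\phi_f(\theta^2),\qquad \theta=\frac{t-1}{t+1},\quad t\ne1. \tag{13}$$

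Define $k_x\in C[0,1]$ by $k_x(z)=1/(1-zx)$. We claim that, for finite sums with non-negative coefficients,

$$\sum_j\beta_jk_{y_j}\le\sum_i\alpha_ik_{x_i}\quad\Longrightarrow\quad\sum_j\beta_j\phi_f(y_j)\le\sum_i\alpha_i\phi_h(x_i). \tag{14}$$

For small $s>0$, complete $s\sum_i(\alpha_i/x_i)B_{\sqrt{x_i}}$ and $s\sum_j(\beta_j/y_j)B_{\sqrt{y_j}}$ to pairs $W$ and $V$ by masses at $0$. Then $m_W(u)=1+su^2\sum_i\alpha_ik_{x_i}(u^2)$, and likewise for $V$. The hypothesis of (14) thus gives $W\succeq V$. Theorem 11 and Item 1 give $D_f(V)\le D_h(W)$, which is the conclusion of (14).

On the real space $C[0,1]$ define the finite sublinear functional

$$\mathsf p(\psi):=\inf\Big\{\sum_i\alpha_i\phi_h(x_i)\ :\ \alpha_i\ge0,\ \psi\le\sum_i\alpha_ik_{x_i}\Big\}.$$

The Mazur–Orlicz theorem [23] states the following. If vectors $k_x$ and numbers $b_x$ satisfy $\sum_j\beta_jb_{x_j}\le\mathsf p(\sum_j\beta_jk_{x_j})$ for all finite non-negative combinations, then some linear functional $\ell\le\mathsf p$ has $\ell(k_x)\ge b_x$ for all $x$. By (14), it applies with $b_x=\phi_f(x)$.

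Since $\mathsf p(\psi)=0$ for $\psi\le0$, the functional $\ell$ is positive. It is therefore integration against a finite positive measure $\nu$ on $[0,1]$, and

$$\phi_f(x)\le\int k_x\,d\nu\le\mathsf p(k_x)\le\phi_h(x).$$

The function $g=\int\frac12(f_{\sqrt z}+f_{-\sqrt z})\,d\nu(z)$ is an operator convex symmetric generator with $\phi_g(x)=\int k_x\,d\nu$. By (13), $f\le g\le h$. ∎

The Petz contraction coefficient $\eta_f(\mathcal E)$ is the supremum of $\overline D_f(\mathcal E(\rho)\Vert\mathcal E(\sigma))/\overline D_f(\rho\Vert\sigma)$ over states with $0<\overline D_f(\rho\Vert\sigma)<\infty$. Its largest value is the multiplicative distance from $f$ to the operator convex functions.

**Corollary 22.** Let $f$ be a symmetric generator with $f(t)>0$ for $t\ne1$. With the supremum over all finite-dimensional quantum channels and $\inf\emptyset=+\infty$,

$$\sup_{\mathcal E}\eta_f(\mathcal E)=\inf\{b\ge1:\ f\le g\le bf\ \text{ for some operator convex }g\}.$$

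*Proof.* The identity channel shows that the left side is at least one. If $\overline D_f(\rho\Vert\sigma)=0$, then $\mathrm{NS}(\rho,\sigma)=\delta_0$, and by Proposition 5 the output divergence also vanishes. So the left side is at most $b$ exactly when Item 1 of Theorem 21 holds with $h=bf$. ∎

**Example 23.** The symmetric generator $f(t)=(t-1)^2/\max\{1,t\}$ is twice continuously differentiable and has $\sup_{\mathcal E}\eta_f(\mathcal E)=2$. For the upper bound, take $g(t)=2(t-1)^2/(t+1)$. For the lower bound, the erasure channel $W=\theta^2B_1+(1-\theta^2)\delta_0$ is less noisy than $B_\theta$ by (6). Moreover, $D_f(B_\theta)/D_f(W)=2/(1+\theta)$, which tends to $2$ as $\theta\downarrow0$.

### B. Trajectories of Quantum Markov Chains

A channel $\mathcal E$ from a system to itself is *mixing* with stationary state $\pi$ if $\mathcal E^n(\rho)\to\pi$ for every state $\rho$. For a classical chain, the pair formed by the current and the stationary distributions is degraded at each step. For a quantum chain with symmetric NS distributions, the less noisy order is the only constraint over a finite time.

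**Corollary 24.** Let $W_0,\dots,W_N$ be symmetric pairs. There are a mixing quantum channel $\mathcal E$ with stationary state $\pi$ and a state $\rho$ such that

$$\mathrm{NS}(\mathcal E^n(\rho),\pi)=W_n,\qquad 0\le n\le N,$$

if and only if $W_0\succeq W_1\succeq\dots\succeq W_N$. If the pairs are interior, $\pi$ may be taken to have full rank.

*Proof.* Necessity follows from Proposition 5 and $\mathcal E(\pi)=\pi$. Conversely, let $(\rho_n,\sigma_n)$ be the fermionic lift of $W_n$. By Theorem 11, some channel $\mathcal E_n$ maps it to $(\rho_{n+1},\sigma_{n+1})$.

Take registers $0,\dots,N$, one for each lift. Let $\mathcal E$ discard register $N$, send register $n$ to register $n+1$ through $\mathcal E_n$ for each $n<N$, and prepare $\sigma_0$ in register $0$. Then $\mathcal E^{N+1}$ maps every state to $\pi=\sigma_0\otimes\dots\otimes\sigma_N$, which has full rank if the pairs are interior.

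For $\rho=\rho_0\otimes\sigma_1\otimes\dots\otimes\sigma_N$, the state $\mathcal E^n(\rho)$ is $\pi$ with the factor $\sigma_n$ replaced by $\rho_n$. Common tensor factors do not change the NS distributions, so Proposition 10 gives the claim. ∎

## Appendix: The Lower Bound on the Dimension

We first describe the lifts of a symmetric pair whose log-likelihood ratios satisfy no relations beyond symmetry.

**Lemma 25.** Let $W=\sum_{k=1}^nw_kB_{\theta_k}$ with $w_k>0$ and $\theta_k\in(0,1)$. Suppose the numbers $\log\frac{1+\theta_k}{1-\theta_k}$ are linearly independent over $\mathbb Q$. Let $(\rho,\sigma)$ be a full-rank lift of $W$, and index the operators of Lemma 14 by their biases $\theta=\pm\theta_k$. Put

$$\Omega_\theta=E_\theta^*E_\theta+E_{-\theta}^*E_{-\theta}.$$

For a complex function $g$ on the biases, put $\Psi(g)=\sum_\theta g(\theta)E_\theta$ and $g^\#(\theta)=\overline{g(-\theta)}$.

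1. The operators $\Omega_{\theta_1},\dots,\Omega_{\theta_n}$ are positive semidefinite, commute, and sum to $I$.
2. For all $g,h$,
$$\Psi(g)^*\Psi(h)+\Psi(h^\#)^*\Psi(g^\#)=\sum_\theta\overline{g(\theta)}h(\theta)\,\Omega_\theta. \tag{15}$$
3. For $|u|<1$, let $M_u=\sum_k(1-u^2\theta_k^2)^{-1}\Omega_{\theta_k}$ and $N_u=\sum_k(1-u^2\theta_k^2)^{-2}\Omega_{\theta_k}$. With $X_u$ as in (4),
$$M_u=X_u^2(2X_u-I)^{-1},\qquad 4N_u=2M_u+X_u^*X_u+(2M_u-X_u)(2M_u-X_u^*). \tag{16}$$

*Proof.* By independence, a quotient $t'/t\ne1$ of likelihood ratios arises only from $(t,t')$ and $(1/t',1/t)$. Put $\widetilde\Omega_\theta=E_\theta E_\theta^*+E_{-\theta}E_{-\theta}^*$. Then (9) gives

$$E_\theta^*E_{\theta'}+E_{-\theta'}^*E_{-\theta}=\delta_{\theta,\theta'}\Omega_\theta,\qquad E_\theta E_{\theta'}^*+E_{-\theta'}E_{-\theta}^*=\delta_{\theta,\theta'}\widetilde\Omega_\theta. \tag{17}$$

Multiplying the first identity by $\overline{g(\theta)}h(\theta')$ and summing proves Item 2.

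Summing (17) over $\theta'$ gives $\Omega_\theta=E_\theta^*+E_{-\theta}$ and $\widetilde\Omega_\theta=E_\theta+E_{-\theta}^*$. Hence $\widetilde\Omega_\theta=\Omega_\theta^*=\Omega_\theta$. The relation $\rho E_t=tE_t\sigma$ shows that $\Omega_\theta$ commutes with $\sigma$ and that $\widetilde\Omega_\theta$ commutes with $\rho$. Thus $\Omega_\theta$ commutes with the algebra generated by $\rho$ and $\sigma$, which contains every $\Omega_{\theta'}$. Together with (9) at $r=1$, this proves Item 1.

For Item 3, let $g(\theta)=1/(1+u\theta)$, so that $X_u=\Psi(g)$. Apply (15) to the functions $(g,1)$, $(g^\#,g)$, and $(g,g)$ in turn. This gives

$$\Psi(g^\#)=2M_u-X_u^*,\qquad(2M_u-X_u)X_u=M_u,$$

and the second identity of (16). In particular, $M_u(2X_u-I)=X_u^2$. If $X_u\xi=\xi/2$, this forces $\xi=0$. So $2X_u-I$ is invertible, and the first identity of (16) follows. ∎

*Proof of Theorem 13.* We begin by constructing the pairs. Choose

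$$0<y_1<x_1<\dots<y_n<x_n<1$$

so that each of the families $(\sqrt{x_k})$ and $(\sqrt{y_k})$ meets the independence condition of Lemma 25. Choose distinct $z_1,\dots,z_{n-1}\in(0,1)$. For a constant $b>0$, expand in partial fractions:

$$\frac{b\,z\prod_{j=1}^{n-1}(z-z_j)^2}{\prod_{k=1}^n(1-zx_k)(1-zy_k)}=\sum_k\frac{w_k}{1-zx_k}-\sum_k\frac{w_k'}{1-zy_k}. \tag{18}$$

For $s\in\{x_k,y_k\}$, the coefficient of $1/(1-zs)$ has sign $(-1)^l$, where $l$ counts the chosen points $x_i,y_i$ larger than $s$. Hence all $w_k,w_k'$ are positive. Setting $z=0$ shows $\sum_kw_k=\sum_kw_k'$, and we choose $b$ so that both sums equal one.

Let $W=\sum_kw_kB_{\sqrt{x_k}}$ and $V=\sum_kw_k'B_{\sqrt{y_k}}$. By (6), $m_W(u)-m_V(u)$ is the value of (18) at $z=u^2$. Thus $W\succeq V$, and $m_W(u_j)=m_V(u_j)$ at $u_j=\sqrt{z_j}$.

Now let $\rho,\sigma,\mathcal E$ realize $W\rightsquigarrow V$. By Lemma 14, we may restrict the input to the support of $\sigma$ and the output to that of $\mathcal E(\sigma)$, so that all four states have full rank. Primes denote the operators of Lemma 25 at the output. For $u=u_j$,

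$$m_V(u)=F_u(X_u';\mathcal E(\rho),\mathcal E(\sigma))\le F_u(\mathcal E^*(X_u');\rho,\sigma)\le m_W(u)=m_V(u).$$

The uniqueness in Lemma 4 gives $\mathcal E^*(X_u')=X_u$. Since $\rho$ and $\sigma$ have full rank, both inequalities in (5) are equalities for $X_u'$. By Choi's theorem [24], the operators with this property form a unital $*$-algebra on which $\mathcal E^*$ is a $*$-homomorphism. By (16), this algebra contains $M_{u_j}'$ and $N_{u_j}'$, and

$$\mathcal E^*(M_{u_j}')=M_{u_j},\qquad\mathcal E^*(N_{u_j}')=N_{u_j},\qquad 1\le j\le n-1.$$

Let $(\alpha_k)$ be a joint eigenvalue of the operators $\Omega_{\sqrt{x_k}}$. A unital $*$-homomorphism can only shrink the joint spectrum of commuting Hermitian operators. Hence there is a joint eigenvalue $(\beta_k)$ of the operators $\Omega'_{\sqrt{y_k}}$ with

$$\sum_k\frac{\alpha_k}{(1-z_jx_k)^e}=\sum_k\frac{\beta_k}{(1-z_jy_k)^e},\qquad 1\le j\le n-1,\quad e\in\{1,2\}.$$

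Both $(\alpha_k)$ and $(\beta_k)$ sum to one, and $z\frac{d}{dz}(1-zx)^{-1}=(1-zx)^{-2}-(1-zx)^{-1}$. Therefore the rational function

$$\sum_k\frac{\alpha_k}{1-zx_k}-\sum_k\frac{\beta_k}{1-zy_k}$$

vanishes at $0$ and to second order at each $z_j$. Its numerator has degree at most $2n-1$, so it is a multiple of (18). Normalization then forces $\alpha_k=w_k$. As the joint eigenvalue was arbitrary, $\Omega_{\sqrt{x_k}}=w_kI$ for every $k$.

Finally, the functions with $g^\#=g$ form a real vector space of dimension $2n$. On this space, (15) reads

$$\Psi(g)^*\Psi(h)+\Psi(h)^*\Psi(g)=2\langle g,h\rangle I,\qquad \langle g,h\rangle=\sum_kw_k\,\mathrm{Re}\Big(\overline{g(\sqrt{x_k})}\,h(\sqrt{x_k})\Big).$$

This form is an inner product because every $w_k$ is positive. Extend the constant function $1$ to an orthonormal basis $1,g_1,\dots,g_{2n-1}$. Since $\Psi(1)=I$, the operators $i\Psi(g_j)$ are Hermitian, square to $I$, and anticommute. Any $2n-2$ of them generate a unital copy of the $2^{n-1}\times2^{n-1}$ matrices. The input dimension is therefore at least $2^{n-1}$. ∎
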